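\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\R{\mathbb{R}}
\def\bnu{\boldsymbol{\nu}}
\def\bmu{\boldsymbol{\mu}}
\def\bgamma{\boldsymbol{\gamma}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bD{\mathbf{D}}
\def\bG{\mathbf{G}}
\def\bT{\mathbf{T}}
\def\bW{\mathbf{W}}
\def\dx{\,\mathrm{d}x}
\def\sign{\operatorname{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Sharp Stability Thresholds for $L_p$-Regularized Reconstruction from B-Spline Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the stability bounds of del Aguila Pla, Neumayer, and Unser can be improved in a basic model: $L_p$-regularized least squares in one dimension, with $M$ measurements given by consecutive integer shifts of a B-spline. For $p\in(1,\infty)\setminus\{2\}$, we classify the growth in $M$ of the global Lipschitz constant from $\ell_2$ to $L_p$. For degree one, it is exponential if $p<3/2$, of order $M^{7/6}$ if $p=3/2$, and of order $\max\{1,M^{1/p-1/2}\}$ if $3/2<p<(3+\sqrt5)/2$. For $p>(3+\sqrt5)/2$, the best H\"older exponent on bounded sets is $1/(p-1)+1/p$. For every higher degree and every $p\neq2$, the constant is exponential or infinite, although the measurements are uniformly well conditioned. In particular, the interpolation of equispaced data with least $\|F''\|_{L_p}$ is Lipschitz continuous in the maximum norm, uniformly in the number of samples, if and only if $p>3/2$.
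\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{reconstruction} method is of little use if a small error in one detector can change the result substantially in a distant region. For quadratic regularization, the singular values of the forward operator decide whether this can happen. For other regularizers, the reconstruction is nonlinear and its stability requires a separate analysis.

Del Aguila Pla, Neumayer, and Unser~\cite{ANU} gave such an analysis for a class of problems that includes
\begin{equation}\label{eq:syn}
\min_{f\in L_p(\Omega)}\Bigl\{\tfrac12\|\by-\bnu(f)\|_2^2+\lambda\|f\|_{L_p}^p\Bigr\},
\end{equation}
where $\bnu\colon L_p(\Omega)\to\R^M$ is the measurement operator. They proposed to compare methods through the exponent and the constant in bounds of the form
\begin{equation}\label{eq:holder}
\|f_{\by}-f_{\by'}\|_{L_p}\le K\|\by-\by'\|_2^\beta .
\end{equation}
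For $p\in(1,2)$, they obtained $\beta=1$ on the ball $Y_\rho=\{\|\by\|_2\le\rho\}$, with a constant proportional to $\rho^{2(2-p)/p}$. For $p>2$, they obtained $\beta=1/(p-1)$ on all of $\R^M$. They left the tightness of these bounds open.

We study this question for measurements given by the integer shifts of a B-spline of degree $d$. Two applications mentioned in~\cite{ANU} lead to this model. The first is their tomography example, with a single viewing angle and a B-spline as detector response. The second is spline smoothing with the penalty $\|F^{(d+1)}\|_{L_p}^p$. The Gram matrix of the measurements is banded and uniformly well conditioned, so any severe instability is caused by the regularizer.

For $d=1$, we find a sharp transition at $p=3/2$. Above it, the effect of a perturbation on the interpolant decays exponentially with the distance, whatever the data. Below it, the effect can grow exponentially. For $d\ge2$, exponential growth occurs for every $p\ne2$, however close $p$ is to $2$. Table~\ref{tab} lists the resulting Lipschitz constants.

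\subsection{Related Work}

The existence, form, and computation of $L_p$ splines are treated in~\cite{Golomb,deBoor76,BohraUnser}. For $p=2$, interpolation is linear and the exponential decay of perturbations is classical~\cite{deBoorOdd,Demko}. Shadrin~\cite{Shadrin} proved that the associated orthogonal projections are bounded in $L_\infty$ independently of the knots. We are not aware of earlier sharp estimates of the dependence on the data for $p\ne2$.

Interpolation with least $L_p$ norm amounts to a metric projection onto a subspace. The estimate of Bj\"ornest\aa l~\cite{Bjornestal} for such projections gives the H\"older exponent $\min\{p/2,2/p\}$ on bounded sets. Our upper bounds improve this exponent for $d=1$ and $p>3/2$, $p\neq2$. Criteria for the local Lipschitz continuity of convex-regularized least squares in finite dimensions are developed in~\cite{Cui,Smulansky}. They concern a neighborhood of given data, whereas we need uniformity in the data and in $M$.

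The linearization of our problem is a weighted projection onto splines. The stability of such projections has been studied under restrictions on the grading of the mesh or of the weight~\cite{CT,DST}. Here, the weight is generated by the solution and its grading is unrestricted.

Our proofs borrow three ideas. Limits of widely separated weights appear in layered least squares~\cite{VavasisYe}. The exponential ill-conditioning of Toeplitz matrices whose symbol has a nonzero winding number is well known~\cite{RT}. Products of positive matrices are commonly bounded from below with concave Lyapunov functions, called antinorms~\cite{GP}. The main new ingredient is a set of inequalities (Lemma~\ref{lem:ineq}) that yields antinorms for the entire stable range.

\section{Variational Regularization with B-Spline Measurements}

All functions are real valued and $p\in(1,\infty)$. Let $h$ be the cardinal B-spline of degree $d$, with support $[0,d+1]$ and unit integral. We set
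\[
\Omega=[0,M+d],\qquad \nu_m=h(\cdot-m+1),\qquad \bnu(f)=(\langle\nu_m,f\rangle)_{m=1}^M .
\]
The intervals $I_j=[j-1,j]$ are called cells, so that $\nu_m$ is supported on $I_m\cup\dots\cup I_{m+d}$. To a vector $\bu\in\R^M$, we associate the spline $u=\sum_m u_m\nu_m$, and likewise for other letters. Throughout,
\[
t=\frac1{p-1},\qquad s=t-1,\qquad g(x)=\sign(x)|x|^t .
\]
Thus, $s>0$ corresponds to $p<2$, and $t=2$ to $p=3/2$. The constants implied by $\lesssim$ and $\asymp$ depend only on $p$, $d$, and fixed auxiliary parameters. They never depend on $M$, $\lambda$, or the data. The standard facts that we use are collected in Appendix~\ref{app}.

For $\lambda>0$, let $S_\lambda(\by)$ be the unique solution of~\eqref{eq:syn}. Let $S_0(\by)$ be the function of least $L_p$ norm with $\bnu(f)=\by$. The first part of the next statement is the usual representer theorem (see~\cite{ANU,deBoor76}).

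\begin{proposition}[Form of the Solution and Role of $\lambda$]\label{prop:rep}
Let $\lambda\ge0$.
\begin{enumerate}
\item The map $\Psi\colon\bu\mapsto\bnu(g(u))$ is a homeomorphism of $\R^M$, and
\begin{equation}\label{eq:rep}
S_\lambda\bigl(\Psi(\bu)+\lambda p\,\bu\bigr)=g(u).
\end{equation}
In particular, $S_0$ is continuous.
\item One has $S_\lambda=S_0\circ\Pi_\lambda$, where $\Pi_\lambda$ is nonexpansive in $\ell_2$ and fixes the origin.
\item If $p\ne2$, the global Lipschitz constant $K\in(0,\infty]$ of $S_\lambda\colon(\R^M,\|\cdot\|_2)\to L_p(\Omega)$ does not depend on $\lambda$. If $p>2$, it equals the Lipschitz constant on every ball $Y_\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
The map $\Psi$ is the gradient of the strictly convex, superlinear $C^1$ function $\|u\|_{L_{t+1}}^{t+1}/(t+1)$, hence a homeomorphism. The gradient of $\|\cdot\|_{L_p}^p$ at $g(u)$ is $pu=p\,\bnu^*\bu$. Therefore, \eqref{eq:rep} is the first-order optimality condition.

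Minimizing first over all $f$ with a given $\bnu(f)$ proves the second claim, with $\Pi_\lambda$ the proximal map of the finite convex function $\lambda\|S_0(\cdot)\|_{L_p}^p$. Hence, the Lipschitz constant of $S_\lambda$ is at most that of $S_0$, and $S_\lambda\to S_0$ pointwise as $\lambda\to0$. For the reverse inequality, we let $\tau^{p-2}\to0$ in the identity $\tau^{-1}S_\lambda(\tau\by)=S_{\lambda\tau^{p-2}}(\by)$. If $p>2$, this means $\tau\to0$, so only arguments in $Y_\rho$ are needed.
\end{proof}

\subsection{Two Linear Cases}

For $p=2$, the map $S_\lambda$ is linear. Its norm is bounded independently of $M$ and $\lambda$ because the eigenvalues of the Gram matrix are $\asymp1$. For $d=0$ and any $p$, we have $S_0(\by)=\sum_m y_m\nu_m$, which has norm $\max\{1,M^{1/p-1/2}\}$.

The latter value is a lower bound for every $d$. Indeed, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
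\|\bnu(f)\|_p\le\|f\|_{L_p}.
\end{equation}
Consequently, every right inverse of $\bnu$, linear or not, has a Lipschitz constant of at least $\max\{1,M^{1/p-1/2}\}$. From now on, we assume that $d\ge1$ and $M\ge d+1$.

\subsection{$L_p$ Splines}

The analysis formulation that corresponds to~\eqref{eq:syn} is
\begin{equation}\label{eq:ana}
\min_{F\in W^{d+1,p}(\Omega)}\Bigl\{\tfrac12\sum_{j=0}^{M+d}(z_j-F(j))^2+\lambda\|F^{(d+1)}\|_{L_p}^p\Bigr\},
\end{equation}
where $\lambda=0$ again stands for interpolation. Let $\bD\colon\R^{M+d+1}\to\R^M$ be the finite-difference matrix of order $d+1$. Since $\bnu(F^{(d+1)})=\bD\,(F(j))_j$, the interpolant satisfies $F^{(d+1)}=S_0(\bD\bz)$.

We denote by $\tilde K$ the Lipschitz constant of $\bz\mapsto F^{(d+1)}$ from $\ell_2$ to $L_p$. The proof of Proposition~\ref{prop:rep}, applied to $S_0\circ\bD$, shows that $\tilde K$ does not depend on $\lambda$ if $p\ne2$. Repeated summation gives a right inverse of $\bD$ of norm at most $M^{d+1}$. Thus,
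\begin{equation}\label{eq:KK}
2^{-d-1}\tilde K\le K\le M^{d+1}\tilde K .
\end{equation}

\section{Stability of Solutions}

In this section, we state and discuss the results. The proofs are given in Section~\ref{sec:proofs}. Besides $3/2$ and $2$, the classification involves the exponent
\[
p_d=\frac{2d+1+\sqrt{4d^2+1}}{2d}>2,\qquad p_1=\frac{3+\sqrt5}{2}\approx2.618 .
\]
The condition $p<p_d$ is equivalent to $dsp>-1$.

\begin{theorem}[Growth of the Global Lipschitz Constant]\label{th:main}
Let $d\ge1$, $p\in(1,\infty)\setminus\{2\}$, $\lambda\ge0$, and $M\ge d+1$. Then, both $K$ and $\tilde K$ have the order given in Table~\ref{tab}.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Global Lipschitz constant from $\ell_2$ to $L_p$ for $p\neq2$. ``Exponential'' means that $\Gamma_1^M\lesssim K\lesssim\Gamma_2^M$ for some $\Gamma_2\ge\Gamma_1>1$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
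\begin{tabular}{c|c|c}
\hline\hline
Degree & Exponent & Order of $K$ and $\tilde K$\\ \hline
$d=1$ & $1<p<3/2$ & exponential\\
$d=1$ & $p=3/2$ & $M^{7/6}$\\
$d=1$ & $3/2<p<p_1$ & $\max\{1,M^{1/p-1/2}\}$\\ \hline
$d\ge2$ & $1<p<p_d$ & exponential\\ \hline
$d\ge1$ & $p\ge p_d$ & infinite\\
\hline\hline
\end{tabular}
\end{table}

In the third row, the bounds of~\cite{ANU} improve to global Lipschitz continuity. By~\eqref{eq:jensen}, no reconstruction that reproduces the measurements does better there, except by a constant factor. The other rows show that this improvement is available nowhere else.

\subsection{Decay of Perturbations for $d=1$}

The upper bounds for $d=1$ follow from an estimate on each cell.

\begin{theorem}[Propagation of Perturbations, $d=1$]\label{th:decay}
Let $d=1$. There is $\theta=\theta(p)>0$ such that, for all $\by,\by'\in\R^M$ and every cell $I_j$,
\begin{equation}\label{eq:decay}
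\|S_0(\by)-S_0(\by')\|_{L_1(I_j)}\lesssim\sum_{m=1}^M\theta^{|j-m|}\,|y_m-y_m'| .
\end{equation}
One can take $\theta<1$ if $p>3/2$, $\theta=1$ if $p=3/2$, and $\theta=1/(p-1)$ if $p<3/2$. If $p<p_1$, the norm of $L_1(I_j)$ can be replaced by that of $L_p(I_j)$.
\end{theorem}

Thus, the locality of cubic-spline interpolation survives for every $p>3/2$, with no assumption on the size or the sign pattern of the data.

\subsection{Exponential Instability}

Our lower bound is expressed through the polynomial
\begin{equation}\label{eq:R}
R(z)=\sum_{j=0}^dR_jz^j,\qquad R_j=\int_0^1h(x+j)\psi(x)\dx,\qquad
\psi(x)=\begin{cases}h(x)\,h(x+d)^s,&p<2,\\ h(x)^t,&p>2.\end{cases}
\end{equation}
We extend $\psi$ by zero outside $[0,1]$. Let $\Gamma_{p,d}$ be the reciprocal of the smallest modulus of a root of $R$.

\begin{theorem}[Exponential Lower Bound]\label{th:exp}
Assume that $d=1$ and $p<3/2$, or that $d\ge2$ and $p\ne2$. Then, $\Gamma_{p,d}>1$, and
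\[
K\gtrsim\Gamma^M\quad\text{for every }\Gamma\in(1,\Gamma_{p,d}).
\]
If, in addition, $p<2$, there are $\alpha,C>0$, which depend only on $p$ and $d$, with the following property. For each $\lambda>0$, all sufficiently large $\rho$, and all $M\ge C\log\rho$, the Lipschitz constant of $S_\lambda$ on $Y_\rho$ is at least $\rho^\alpha$.
\end{theorem}

In these cases, a power of $\rho$, as in the local bound of~\cite{ANU}, is already necessary with logarithmically many measurements.

\begin{example}[Linear and Quadratic B-Splines]
For $d=1$ and $p<3/2$, we have $\Gamma_{p,1}=1/(2(p-1))$. Together with Theorem~\ref{th:decay}, this determines the base of the exponential up to a factor of two. For $d=2$, the polynomial $R$ tends to $(6+13z+z^2)/120$ as $p\to2$, so that
\[
\lim_{p\to2}\Gamma_{p,2}=\frac{13+\sqrt{145}}{12}>2 .
\]
Hence, $K\gtrsim2^M$ for every $p\ne2$ close to $2$, while the constant is bounded at $p=2$.
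\end{example}

\subsection{H\"older Continuity for $d=1$ and $p>p_1$}

The loss of Lipschitz continuity at $p_1$ has a local cause, namely, the cusp of $g(u)$ at a sign change of $u$. Because perturbations still decay, this cusp alone determines the exponent in~\eqref{eq:holder}.

\begin{theorem}[Optimal H\"older Exponent, $d=1$]\label{th:holder}
Let $d=1$, $M\ge2$, $p>p_1$, $\lambda\ge0$, and $\beta=1/(p-1)+1/p$. Then,
\[
\|S_\lambda(\by)-S_\lambda(\by')\|_{L_p}\lesssim\rho^{1-\beta}\|\by-\by'\|_2^\beta\quad\text{for all }\by,\by'\in Y_\rho .
\]
On no ball $Y_\rho$ is $S_\lambda$ H\"older continuous with a larger exponent.
\end{theorem}

\subsection{$L_p$-Spline Interpolation in the Maximum Norm}

The transition at $3/2$ is also visible in the interpolant itself. Let $L$ be the Lipschitz constant from $\ell_\infty$ to $L_\infty(\Omega)$ of the map $\bz\mapsto F$ defined by~\eqref{eq:ana} with $\lambda=0$. For $p=2$, this is the Lebesgue constant of natural-spline interpolation.

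\begin{corollary}[Nonlinear Lebesgue Constant]\label{cor}
For $d=1$, one has $L\asymp1$ if $p>3/2$ and $L\asymp M$ if $p=3/2$. Under the assumptions of Theorem~\ref{th:exp}, one has $L\gtrsim\Gamma^M$ for every $\Gamma\in(1,\Gamma_{p,d})$.
\end{corollary}

\section{Mathematical Formalization}\label{sec:proofs}

Formally, the Jacobian of $\Psi$ is $t$ times the Gram matrix of the B-splines with the weight $|u|^s$. Sections~\ref{sec:cell}--\ref{sec:gram} bound its inverse, and Section~\ref{sec:geo} constructs directions in which it is nearly singular. The proofs of the main results follow in Section~\ref{sec:final}.

\subsection{Polynomials on a Single Cell}\label{sec:cell}

\begin{lemma}[Secant Weight]\label{lem:poly}
Let $P,Q$ be polynomials of degree at most $d$ on $[0,1]$ with $n=\max\{\|P\|_\infty,\|Q\|_\infty\}>0$. Let $\bar w=(g(P)-g(Q))/(P-Q)$, with $\bar w=t|P|^s$ where $P=Q$. Then,
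\begin{align}
\int_0^1\bar w\,V^2\dx&\gtrsim n^s\|V\|_\infty^2&&\text{for every polynomial $V$ of degree at most $d$},\label{eq:p1}\\
\|\bar w\|_{L_k}&\lesssim n^s&&\text{if $k\in[1,\infty)$ and $dsk>-1$},\label{eq:p2}\\
\|g(P)-g(Q)\|_{L_p}&\lesssim n^{t-\beta}\|P-Q\|_\infty^\beta&&\text{if $d=1$, $p>p_1$, and $\beta=t+1/p$}.\label{eq:p3}
\end{align}
\end{lemma}
\begin{proof}
The divided difference of $g$ is positive, continuous, and homogeneous of degree $s$ on $\R^2\setminus\{0\}$. Thus, $\bar w\asymp(|P|+|Q|)^s$. By scaling and symmetry, we may assume that $n=\|P\|_\infty=1$. The Remez inequality gives
\begin{equation}\label{eq:remez}
|\{|P|\le\epsilon\}|\lesssim\epsilon^{1/d}.
\end{equation}
Hence, $\bar w\asymp1$ on a set of measure $3/4$. Likewise, $|V|\gtrsim\|V\|_\infty$ on a set of measure $3/4$, and~\eqref{eq:p1} follows. The bound~\eqref{eq:p2} is immediate for $s\ge0$. For $s<0$, it follows from $\bar w\lesssim|P|^s$ and~\eqref{eq:remez}.

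For~\eqref{eq:p3}, let $\epsilon=\|P-Q\|_\infty$. Since $t<1$, we have $|g(P)-g(Q)|\lesssim\min\{\epsilon^t,\epsilon|P|^s\}$. We integrate the $p$th power over $\{|P|\le\epsilon\}$ and over the sets $\{2^i\epsilon<|P|\le2^{i+1}\epsilon\}$, $i\geq0$. By~\eqref{eq:remez}, the result is $\lesssim\epsilon^{tp+1}\sum_{i\ge0}2^{i(sp+1)}$. The series converges because $sp<-1$.
\end{proof}

\subsection{Inequalities for the Cell Matrix}

In this section and the next, $d=1$.

\begin{definition}[Cell Matrix]
For $(\xi,\eta)\ne(0,0)$, let $u(x)=\xi(1-x)+\eta x$ and $w=|u|^s$. The cell matrix is
\[
\begin{pmatrix}a&b\\b&c\end{pmatrix}=\int_0^1w(x)\begin{pmatrix}(1-x)^2&x(1-x)\\x(1-x)&x^2\end{pmatrix}\dx ,
\]
and its determinant is $\delta=ac-b^2>0$.
\end{definition}

By~\eqref{eq:p2} with some $k>1$, the weights $w$ are uniformly integrable, locally in $(\xi,\eta)$. Therefore, $w$ depends continuously on $(\xi,\eta)$ in $L_1$, and the cell matrix is continuous. By homogeneity, its entries and eigenvalues are $\asymp\max\{|\xi|,|\eta|\}^s$. Since $g$ is locally absolutely continuous, the vector of moments
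\begin{equation}\label{eq:mu}
\bmu=\int_0^1g(u(x))\,(1-x,\;x)\dx
\end{equation}
is a $C^1$ function of $(\xi,\eta)\ne(0,0)$, whose Jacobian is $t$ times the cell matrix.

\begin{lemma}[Cell Inequalities]\label{lem:ineq}
If $1<t\le2$, then
\begin{align}
a+\tfrac16|\xi|^s&\ge b,\label{eq:A1}\\
\delta+\tfrac16|\xi|^sc&\ge\tfrac16|\eta|^sb,\label{eq:A2}
\end{align}
and both inequalities are strict for $t<2$. If $0<t<1$ and $\omega=(t+1)(t+2)$, then
\begin{align}
a+\omega|\eta|^{-s}\delta&>b,\label{eq:B1}\\
|\xi|^{-s}b-|\eta|^{-s}c&\le1/\omega.\label{eq:B2}
\end{align}
If $t>2$, then $ta\ge b$.
\end{lemma}
\begin{proof}
\emph{Cells without a sign change.} Let $\xi\eta\ge0$. The ratio $b/a$ is the mean of the increasing function $x/(1-x)$ under the density proportional to $w(x)(1-x)^2$. If $s>0$, then $w(x)/x^s$ is nonincreasing. By Chebyshev's integral inequality, the mean is then largest for $w(x)=x^s$. If $s<0$, the same holds with $(1-x)^s$ in place of $x^s$. Evaluating the beta integrals, we get
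\begin{equation}\label{eq:same}
b\le\frac t2\,a\quad(t>1),\qquad b\le\frac{a}{t+1}\quad(t<1).
\end{equation}
This gives~\eqref{eq:A1}, \eqref{eq:B1}, and the last claim for such cells. It also holds that $|\xi|^{-s}w(x)\le(1-x)^s$ for $s<0$, which gives~\eqref{eq:B2}. We treat~\eqref{eq:A2} separately below.

\emph{Cells with a sign change.} By homogeneity, we may assume that $\xi=-A$ and $\eta=B$, with $A,B>0$ and $A+B=1$. Let $N=t(t+1)(t+2)$. Integration on both sides of the zero of $u$ yields
\begin{align*}
Na&=2B^{t+2}+A^t\bigl(t(t+1)+2tB+2B^2\bigr),\\
Nb&=A^{t+1}(t+2B)+B^{t+1}(t+2A),\\
Nc&=2A^{t+2}+B^t\bigl(t(t+1)+2tA+2A^2\bigr).
\end{align*}
In particular,
\begin{equation}\label{eq:ab}
N(a-b)=(2-t)B^{t+2}-(t+2)AB^{t+1}+A^t\bigl(t^2+(3t-2)B+4B^2\bigr).
\end{equation}
The change of basis from $(1-x,x)$ to $(1,u)$ has determinant one. Thus, $\delta=\int w\int wu^2-(\int wu)^2$, which evaluates to
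\begin{equation}\label{eq:delta}
N(t+1)\,\delta=(t+1)^2A^tB^t+(A^{t+1}-B^{t+1})^2 .
\end{equation}

\emph{Proof of~\eqref{eq:A1}.} Let $\epsilon=2-t\in[0,1)$. Since $AB^2\le4/27$, the convexity of the exponential gives
\[
A^{\epsilon}B^{3-\epsilon}\le(AB^2)^\epsilon\le1-\tfrac{23}{27}\epsilon\le1-\tfrac56\epsilon\le\tfrac16\,t(t+1).
\]
Multiplying by $(t+2)A^s$, we get $(t+2)AB^{t+1}\le NA^s/6$. The other two terms in~\eqref{eq:ab} have a positive sum, so~\eqref{eq:A1} holds strictly.

\emph{Proof of~\eqref{eq:A2}, for all cells.} Suppose first that $|\eta|\ge|\xi|$, and rescale so that $\eta=1$. For $x\ge1/2$, we have $w(x)\ge w(1-x)$. Hence, $c\ge a$, and $c>b$ because $\delta>0$. Moreover, $|u|\le1$ and $0<s\le1$ imply that $w\ge u$, so that
\[
a+c-2b=\int_0^1w\,(1-2x)^2\dx\ge\frac{1+\xi}{6}\ge\frac{1-|\xi|^s}{6}.
\]
The claim, with its strict version, now follows from~\eqref{eq:A1} and the identity
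\[
\delta+\frac{|\xi|^sc-b}{6}=(c-b)\Bigl(a-b+\frac{|\xi|^s}{6}\Bigr)+b\Bigl(a+c-2b-\frac{1-|\xi|^s}{6}\Bigr).
\]

Suppose next that $|\eta|<|\xi|$. Because $\delta>0$, it suffices to show that $|\xi|^sc\ge|\eta|^sb$. Without a sign change, the mirror image of~\eqref{eq:same} gives $c\ge b$, which is enough. With a sign change, we set $\varrho=(B/A)^s<1$ and obtain
\begin{align*}
NA^{-2s}(A^sc-B^sb)&=2A^3+\varrho B\bigl(t(t+1)+2tA+2A^2\bigr)-\varrho A^2(t+2B)-\varrho^2B^2(t+2A)\\
&\ge\varrho\bigl[(2-t)A^2+B\bigl(t^2+(3t-2)A\bigr)\bigr]>0 .
\end{align*}
Here, we replaced $2A^3$ by $2\varrho A^3$ and $\varrho^2$ by $\varrho$.

\emph{Proof of~\eqref{eq:B1}.} Now, $0<t<1$ and we set $\varrho=(B/A)^t$. We combine~\eqref{eq:ab} and~\eqref{eq:delta}, drop the term $A^tt^2$, and use that $(t+2)(t+1)^2+3t-2\ge8t$. This gives
\[
\frac{N(a-b+\omega B^{-s}\delta)}{A^tB}\ge8t+4B+(2-t)\varrho B+(t+2)\Bigl[\frac{(A-\varrho B)^2}{\varrho}-\varrho A\Bigr].
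\]
If $B\ge A$, then $\varrho A\le B$ and the right-hand side is positive. If $B<A$, the bracket is at least $(A-B)^2-A\ge-3B$. The right-hand side is then at least $8t-4tB-(2-t)B(1-\varrho)$. This is positive because $B(1-\varrho)\le tB\log(A/B)\le t$.

\emph{Proof of~\eqref{eq:B2}.} With the same $\varrho$,
\[
N(A^{-s}b-B^{-s}c)=tA^2+tAB(\varrho-2)+2A^2B(\varrho-\varrho^{-1})-t(t+1)B .
\]
We must show that this is at most $N/\omega=t$, which is clear if $\varrho\le1$. If $B>A$, then $\varrho\le B/A$, and the convexity of $\sinh$ on $[0,\infty)$ gives $\varrho-\varrho^{-1}\le t(B/A-A/B)$. The expression is therefore at most $t[(B-A)^2+2A(B-A)-B]=-tA$.

\emph{The case $t>2$.} With $z=t(B-A)/A$, the formulas for $a$ and $b$ give
\[
NA^{-t}(ta-b)\ge t^2(t+1)-(t+2)-AB\,(2-z)(1+z/t)^t\ge8-\tfrac14\max_{x\in\R}\,(2-x)\mathrm{e}^x=8-\tfrac{\mathrm e}{4}>0. \qedhere
\]
\end{proof}

\subsection{Inverse of the Weighted Gram Matrix}\label{sec:gram}

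\begin{lemma}[Decay of the Inverse]\label{lem:green}
Let $d=1$, let $\bu\in\R^M$ have no zero entry, and let $\bG=(\int_\Omega|u|^s\nu_l\nu_m\dx)_{l,m}$. With $\theta$ as described in Theorem~\ref{th:decay}, and uniformly in $\bu$,
\[
G_{mm}\,|(\bG^{-1})_{ml}|\lesssim\theta^{|m-l|}.
\]
\end{lemma}
\begin{proof}
Set $u_0=u_{M+1}=0$. Let $a_j,b_j,c_j,\delta_j$ belong to the cell $I_j$, on which $(\xi,\eta)=(u_{j-1},u_j)$, and let $n_j=\max\{|u_{j-1}|,|u_j|\}$. The matrix $\bG$ is tridiagonal, with $G_{mm}=c_m+a_{m+1}$ and $G_{m,m+1}=b_{m+1}$. Since the eigenvalues of the $j$th cell matrix are $\asymp n_j^s$, the quadratic form of $\bG$ is comparable to that of its diagonal. Thus, $(\bG^{-1})_{mm}\lesssim1/G_{mm}$.

We define $\kappa_0=0$, $\kappa_1=1$, and
\[
b_{j+1}\kappa_{j+1}=(c_j+a_{j+1})\kappa_j-b_j\kappa_{j-1},\qquad \sigma_j=c_j\kappa_j-b_j\kappa_{j-1}.
\]
Then, $\sigma_1=c_1$ and, for $2\le j\le M$,
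\begin{equation}\label{eq:transfer}
b_j\begin{pmatrix}\kappa_j\\\sigma_j\end{pmatrix}=\begin{pmatrix}a_j&1\\\delta_j&c_j\end{pmatrix}\begin{pmatrix}\kappa_{j-1}\\\sigma_{j-1}\end{pmatrix}.
\end{equation}
For $j\ge1$, both $\kappa_j$ and $\sigma_j$ are therefore positive, and $\sigma_j/\kappa_j$ lies between $\delta_j/a_j$ and $c_j$. In particular, $\sigma_j\asymp n_j^s\kappa_j$.

The entries $l\le m$ of the $m$th column of $\bG^{-1}$ are proportional to $(-1)^l\kappa_l$. Hence, $|(\bG^{-1})_{ml}|=(\bG^{-1})_{mm}\,\kappa_l/\kappa_m$. To prove the claim for $l\le m$, it thus suffices to find numbers
\begin{equation}\label{eq:lyap}
\Lambda_j\asymp\kappa_j\quad\text{with}\quad\Lambda_{j-1}\le\theta\Lambda_j .
\end{equation}
The case $l>m$ then follows by reflection.

If $t=1$, then $a_j=2b_j$. If $t>2$, then $ta_j\ge b_j$. In these two cases, $\Lambda_j=\kappa_j$ works, with $\theta=1/2$ and $\theta=t$, respectively.

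If $1<t\le2$, we take
\[
\Lambda_j=\min\{\kappa_j,\;6|u_j|^{-s}\sigma_j\}.
\]
This is $\asymp\kappa_j$ because $|u_j|^{-s}n_j^s\ge1$. By~\eqref{eq:A1} and~\eqref{eq:A2}, there is $\theta\le1$ such that
\[
\theta\bigl(a+\tfrac16|\xi|^s\bigr)\ge b,\qquad\theta\bigl(\delta+\tfrac16|\xi|^sc\bigr)\ge\tfrac16|\eta|^sb
\]
for all cells. For $t<2$, homogeneity and the compactness of the unit circle allow us to take $\theta<1$. Inserting $\kappa_{j-1}\ge\Lambda_{j-1}$ and $\sigma_{j-1}\ge|u_{j-1}|^s\Lambda_{j-1}/6$ in~\eqref{eq:transfer} gives~\eqref{eq:lyap}.

If $t<1$, compactness shows that~\eqref{eq:B1} remains true with some $\omega'\in(0,\omega)$ in place of $\omega$. With $\omega'$, the inequality~\eqref{eq:B2} becomes strict. Hence, there is $\theta<1$ such that
\[
\theta\bigl(a+\omega'|\eta|^{-s}\delta\bigr)\ge b,\qquad\theta\bigl(1+\omega'|\eta|^{-s}c\bigr)\ge\omega'|\xi|^{-s}b
\]
for all cells. We take
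\[
\Lambda_j=\kappa_j+\omega'|u_j|^{-s}\sigma_j,
\]
which is $\asymp\kappa_j$ because now $|u_j|^{-s}n_j^s\le1$. By~\eqref{eq:transfer},
\[
b_j\Lambda_j=\bigl(a_j+\omega'|u_j|^{-s}\delta_j\bigr)\kappa_{j-1}+\bigl(1+\omega'|u_j|^{-s}c_j\bigr)\sigma_{j-1}\ge b_j\Lambda_{j-1}/\theta. \qedhere
\]
\end{proof}

\subsection{Geometric Coefficient Sequences}\label{sec:geo}

We return to any $d\ge1$ and assume that $p\ne2$. For $r>0$, we use all the shifts $\nu_m$, $m\ge1$, to define
\[
U_r=\sum_{m\ge1}r^m\nu_m,\qquad \psi_m^r=\bigl(r^{-e(m)}U_r\bigr)^s\,\nu_m,\qquad
e(m)=\begin{cases}\max\{m-d,1\},&s>0,\\ m,&s<0,\end{cases}
\]
on $(0,\infty)$. We are interested in the limit $r^s\to0$, in which the weight $U_r^s$ falls off steeply from left to right.

\begin{lemma}[Limit Profiles]\label{lem:limit}
As $r^s\to0$, the functions $\psi_m^r$ converge in $L_p$, uniformly in $m$. For $m>d$, the limit is $\psi(\cdot-m+1)$, with $\psi$ as in~\eqref{eq:R}.
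\end{lemma}
\begin{proof}
For $m>d$, the $\psi_m^r$ are translates of one another, so it suffices to treat each $m$ separately. If $s>0$, then $r\to0$, and $r^{-e(m)}U_r\to\nu_{e(m)}$ uniformly on the support of $\nu_m$. The limit is $\nu_{e(m)}^s\nu_m$, which has the stated form for $m>d$.

If $s<0$, then $r\to\infty$. The function $r^{-m}U_r$ tends to $\nu_m$ on $I_m$ and to infinity inside the later cells. Since it is at least $\nu_m$, we have $0\le\psi_m^r\le\nu_m^t$, and dominated convergence applies.
\end{proof}

\begin{lemma}[Test Directions]\label{lem:test}
Let $d<n\le M$, $\tau>0$, and $\gamma_1,\dots,\gamma_{n-d}\in\R$. Define $\bu,\bv\in\R^M$ by
\[
u_m=\tau r^m\quad(m\le n),\qquad v_m=\frac{\gamma_m}{t\,\tau^sr^{s\,e(m)}}\quad(m\le n-d),
\]
with all other entries zero. Set
\[
\by=\Psi(\bu)+\lambda p\,\bu,\qquad\dot f=\sum_{m\le n-d}\gamma_m\psi_m^r,\qquad\dot\by=\bnu(\dot f)+\lambda p\,\bv .
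\]
Then, $\|\dot f\|_{L_p}\le K'\|\dot\by\|_2$ for every Lipschitz constant $K'$ of $S_\lambda$ on a neighborhood of $\by$. If $\lambda=0$ and $\bD\bz=\dot\by$, then also
\begin{equation}\label{eq:test}
\|\dot f\|_{L_p}\le\tilde K\|\bz\|_2,\qquad|\langle\chi,\dot f\rangle|\le L\,\|\chi^{(d+1)}\|_{L_1}\|\bz\|_\infty
\end{equation}
for every smooth $\chi$ with compact support in the interior of $\Omega$.
\end{lemma}
\begin{proof}
The spline $v$ is supported in $[0,n]$, where $u=\tau U_r$, and $|v|$ is bounded by a multiple of $u$. Hence, $f_\epsilon=g(u+\epsilon v)$ is differentiable in $L_\infty$ at $\epsilon=0$, with derivative $tu^sv=\dot f$ on $(0,n)$ and zero elsewhere. By~\eqref{eq:rep}, $f_\epsilon$ is the reconstruction from the data $\by+\epsilon\dot\by+o(\epsilon)$, which proves the first claim. For $\lambda=0$, the increment of the data has the form $\bD(\epsilon\bz+o(\epsilon))$. This gives~\eqref{eq:test}, where the second inequality uses $d+1$ integrations by parts.
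\end{proof}

\begin{lemma}[Roots of $R$]\label{lem:roots}
If $d=1$ and $p<2$, then $\Gamma_{p,1}=t/2$. If $d\ge2$ and $p\ne2$, then $\Gamma_{p,d}>1$.
\end{lemma}
\begin{proof}
For $d=1$ and $p<2$, we have $\psi(x)=x(1-x)^s$ and $R(z)=(2+tz)/(t(t+1)(t+2))$.

For $d\ge2$, we only use that $\psi>0$ on $(0,1)$. If $d=2$, then $h(x)-h(x+1)+h(x+2)=-2x(1-x)$ on $[0,1]$. Thus, $R(-1)<0<R(0)$. If $d\ge3$, then
\[
\frac{h(x+1)}{h(x)}=\frac{(1+x)^d-(d+1)x^d}{x^d}\ge2^d-d-1>d
\]
on $(0,1]$. The reciprocals of the $d$ roots of $R$ sum to $-R_1/R_0<-d$, so one of them has modulus greater than one.
\end{proof}

\subsection{Proofs of the Main Results}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{th:decay}]
Let $\bmu_j(\by)\in\R^2$ be the moments~\eqref{eq:mu} of $S_0(\by)$ on $I_j$. We first show that, for every $p$,
\begin{equation}\label{eq:mudecay}
|\bmu_j(\by)-\bmu_j(\by')|\lesssim\sum_m\theta^{|j-m|}|y_m-y_m'| .
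\end{equation}
Let $Z$ be the closed set of all $\Psi(\bu)$ such that $\bu$ has a zero entry. Outside $Z$, the map $\Psi^{-1}$ is $C^1$, with Jacobian $(t\bG)^{-1}$. The vector $\bmu_j$ depends only on $u_l$ for $l\in\{j-1,j\}\cap\{1,\dots,M\}$, with partial derivatives of size $\lesssim n_j^s\lesssim G_{ll}$. Lemma~\ref{lem:green} thus gives $|\partial\bmu_j/\partial y_m|\lesssim\theta^{|j-m|}$ outside $Z$.

The restriction of $\Psi$ to the vectors with a prescribed support is $C^1$. Indeed, each cell then either contributes nothing or has $(\xi,\eta)\ne(0,0)$ throughout. Hence, $Z$ is a finite union of $C^1$ images of open subsets of spaces of dimension less than $M$. By Proposition~\ref{prop:sard}, almost every line parallel to $\by-\by'$ meets $Z$ in a countable set. The mean-value inequality gives~\eqref{eq:mudecay} for pairs of points on such lines, and continuity gives it for $\by,\by'$.

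Now, write the two reconstructions on $I_j$ as $g(P)$ and $g(Q)$, with $P,Q$ affine, and let $n$ be as in Lemma~\ref{lem:poly}. We may assume that $P\ne Q$. The integral of $(g(P)-g(Q))(P-Q)$ is $\lesssim|\bmu_j(\by)-\bmu_j(\by')|\,\|P-Q\|_\infty$. Then, \eqref{eq:p1} with $V=P-Q$ yields
\begin{equation}\label{eq:PQ}
n^s\|P-Q\|_\infty\lesssim|\bmu_j(\by)-\bmu_j(\by')| .
\end{equation}
By~\eqref{eq:p2}, $\|g(P)-g(Q)\|_{L_k}\lesssim n^s\|P-Q\|_\infty$ for $k=1$, and also for $k=p$ if $p<p_1$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Lemma~\ref{lem:roots} shows that $\Gamma_{p,d}>1$. Fix $\Gamma\in(1,\Gamma_{p,d})$. After increasing it slightly, we may assume that $R$ has no root of modulus $1/\Gamma$. Let $X$ be the Hilbert space of sequences with $\sum_{m\ge1}\Gamma^{2m}|\gamma_m|^2<\infty$, and let $(\Sigma\bgamma)_m=\gamma_{m+1}$.

Consider the banded matrices $\bT_r=(\langle\nu_l,\psi_m^r\rangle)_{l,m\ge1}$. By Lemma~\ref{lem:limit}, they converge in the operator norm of $X$ to a banded matrix $\bT$ as $r^s\to0$. For $m>d$, the nonzero entries of its $m$th column are $T_{m-j,m}=R_j$, $0\le j\le d$. Thus, $\bT-R(\Sigma)$ has finite rank.

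The operator $\Gamma\Sigma$ on $X$ is unitarily equivalent to the backward shift on $\ell_2$. We factor $R$ and apply Proposition~\ref{prop:fred}. It follows that $\bT$ is a Fredholm operator whose index is the number of roots of $R$ in $\{|z|<1/\Gamma\}$. This number is positive. We can therefore fix $r$, with $r^s<1$, such that $\bT_r$ has positive index. Since $\bT_r$ is real, there is a real sequence $\bgamma\in X\setminus\{0\}$ with
\[
\bT_r\bgamma=0 .
\]
Neither $r$ nor $\bgamma$ depends on $M$ or $\lambda$.

Let $m_0$ be the first index with $\gamma_{m_0}\ne0$. For $m_0+d\le n\le M$, we apply Lemma~\ref{lem:test} to the first $n-d$ entries of $\bgamma$, with $\tau^s=(\Gamma/r^s)^n$. On $I_{m_0}$, the function $\dot f$ equals the fixed nonzero function $\gamma_{m_0}\psi_{m_0}^r$. Hence, $\|\dot f\|_{L_p}\gtrsim1$. Up to its sign, $\bnu(\dot f)$ consists of the first $M$ entries of $\bT_r$ applied to the discarded tail of $\bgamma$. Its norm is therefore $\lesssim\Gamma^{-n}$. The choice of $\tau$ gives $|v_m|\le\Gamma^{-n}|\gamma_m|/t$. Altogether,
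\begin{equation}\label{eq:final}
\|\dot f\|_{L_p}\gtrsim1,\qquad\|\dot\by\|_2\lesssim(1+\lambda)\,\Gamma^{-n}.
\end{equation}
With $\lambda=0$ and $n=M$, we obtain $K\gtrsim\Gamma^M$. The finitely many smaller values of $M$ are covered by $K\ge1$.

If $p<2$, then $r<1<\tau$ and $t>1$. Hence, $\|\by\|_2\lesssim(1+\lambda)\tau^t=(1+\lambda)\Theta^n$, where $\Theta=(\Gamma/r^s)^{t/s}>1$. We choose $n=\lfloor C\log\rho\rfloor$ with $C=1/(2\log\Theta)$. For large $\rho$, the point $\by$ lies in the interior of $Y_\rho$. Then, \eqref{eq:final} proves the second claim with any $\alpha\in(0,C\log\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:rep}, we may take $\lambda=0$. In view of~\eqref{eq:KK}, it suffices to treat $K$ in the exponential and infinite cases. In the two remaining cases, we bound $K$ from above and $\tilde K$ from below.

\emph{The case $d=1$, $3/2<p<p_1$.} Theorem~\ref{th:decay} and Young's inequality give $\|S_0(\by)-S_0(\by')\|_{L_p}\lesssim\|\by-\by'\|_p$, which implies the upper bound. By~\eqref{eq:jensen}, $\tilde K\ge\|\bD\bz\|_p/\|\bz\|_2$ for every $\bz\neq0$. The vector $((-1)^j)_j$ and a unit vector give the lower bound.

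\emph{The case $d=1$, $p=3/2$.} Theorem~\ref{th:decay} gives
\[
\|S_0(\by)-S_0(\by')\|_{L_p}\lesssim M^{2/3}\|\by-\by'\|_1\le M^{7/6}\|\by-\by'\|_2 .
\]
For the lower bound, we may assume that $M$ is large. We set
\[
\zeta_m=(-1)^m\max\bigl\{0,\min\{m-3,M-m\}\bigr\},\qquad\gamma_m=\zeta_m-2\zeta_{m+1}+\zeta_{m+2}.
\]
Then, $\bgamma$ is supported in $\{2,\dots,M-1\}$ and $|\gamma_m|\ge|\zeta_m|$. We apply Lemma~\ref{lem:test} with $n=M$ and let $r\to0$. The inequalities~\eqref{eq:test} pass to the limit because $\bD$ has a right inverse. By Lemma~\ref{lem:limit}, with $\psi(x)=x(1-x)$ and $R_0=R_1=1/12$, the limits are
\begin{equation}\label{eq:crit}
\dot f=\sum_m\gamma_m\psi(\cdot-m+1),\qquad\dot y_m=\frac{\gamma_m+\gamma_{m+1}}{12}.
\end{equation}
We have $\dot\by=\bD\bz$ with $z_j=(\zeta_{j+1}+\zeta_{j+2})/12$, and $\|\bz\|_\infty\le1/12$. Since $\|\dot f\|_{L_{3/2}}\gtrsim M^{5/3}$ and $\|\bz\|_2\lesssim M^{1/2}$, we conclude that $\tilde K\gtrsim M^{7/6}$.

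\emph{The exponential cases.} The lower bound is Theorem~\ref{th:exp}. For the upper bound, let $p<p_d$. By continuity, it suffices to compare $\bu,\bu'$ without zero entries. On each cell $I_j$, let $\bar w$ and $n_j>0$ be the weight and the norm that Lemma~\ref{lem:poly} associates with $u,u'$. Then,
\[
\Psi(\bu)-\Psi(\bu')=\bar\bG(\bu-\bu'),\qquad\bar G_{lm}=\int_\Omega\bar w\,\nu_l\nu_m\dx .
\]
Let $\bW$ be the diagonal matrix with entries $W_m=\sum_{j=m}^{m+d}n_j^s$. By~\eqref{eq:p1} and the local linear independence of B-splines, $\bar\bG\gtrsim\bW$ as quadratic forms. By~\eqref{eq:p2},
\[
0\le\bar G_{lm}\lesssim\|\bar w\nu_m\|_{L_p}\lesssim W_m .
\]
For some $C=C(p,d)\ge1$, the banded matrix $\bar\bG\bW^{-1}$ therefore has norm at most $C$ and determinant at least $C^{-M}$. Its smallest singular value is then at least $C^{-2M}$. It follows that
\[
\|g(u)-g(u')\|_{L_p}\lesssim\|\bW(\bu-\bu')\|_1\le\sqrt M\,C^{2M}\|\Psi(\bu)-\Psi(\bu')\|_2 .
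\]

\emph{The case $p\ge p_d$.} Let $x_0=d+1/2$, $u_m=\prod_{l=0}^{d-1}(m+l-x_0)$, and $v_m=1$. By Proposition~\ref{prop:bspl}, $u(x)=(x-x_0)^d$ and $v=1$ on $I_{d+1}$. No $u_m$ vanishes, so $u$ has finitely many zeros in $\Omega$.

Suppose that $K<\infty$, and let $\phi_\epsilon=(g(u+\epsilon v)-g(u))/\epsilon$. Choose an open neighborhood $E$ of the zeros with $K|E|^{1-1/p}\le1/2$. By H\"older's inequality,
\[
\|\phi_\epsilon\|_{L_p}\le K\|\bnu(\phi_\epsilon)\|_2\le K\|\phi_\epsilon\|_{L_1}\le\tfrac12\|\phi_\epsilon\|_{L_p}+K\|\phi_\epsilon\|_{L_1(\Omega\setminus E)} .
\]
The last term stays bounded as $\epsilon\to0$, and hence so does $\|\phi_\epsilon\|_{L_p}$. Fatou's lemma then implies that $|x-x_0|^{ds}\in L_p(I_{d+1})$. This contradicts $dsp\le-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
By Proposition~\ref{prop:rep}, it suffices to prove the upper bound for $\lambda=0$. We use the notation of~\eqref{eq:PQ}. Applying~\eqref{eq:PQ} to the pairs $(\by,0)$ and $(\by',0)$ gives $n^t\lesssim|\bmu_j(\by)|+|\bmu_j(\by')|$. Since $t-\beta=t(1-\beta)+s\beta$, we deduce from~\eqref{eq:p3} and~\eqref{eq:PQ} that
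\[
\|S_0(\by)-S_0(\by')\|_{L_p(I_j)}\lesssim\bigl(|\bmu_j(\by)|+|\bmu_j(\by')|\bigr)^{1-\beta}\,|\bmu_j(\by)-\bmu_j(\by')|^\beta .
\]
We sum the $p$th powers over $j$ and apply H\"older's inequality. Then, \eqref{eq:mudecay}, with $\theta<1$, and Young's inequality give
\[
\|S_0(\by)-S_0(\by')\|_{L_p}\lesssim(\|\by\|_p+\|\by'\|_p)^{1-\beta}\|\by-\by'\|_p^\beta .
\]
The upper bound follows because $\|\cdot\|_p\le\|\cdot\|_2$.

For the optimality, let $u_m=(-1)^m\tau$, with $\tau>0$ so small that $\Psi(\bu)+\lambda p\,\bu$ lies in the interior of $Y_\rho$. We add $\epsilon>0$ to $u_1$ and $u_2$. Since $\Psi$ is $C^1$ near $\bu$, the data change by $O(\epsilon)$. On $I_2$, the spline $u$ has a simple zero and is raised by $\epsilon$. On the part of $I_2$ where $0\le u\le\epsilon$, which has length $\epsilon/(2\tau)$ for small $\epsilon$, the reconstruction changes by at least $(2^t-1)\epsilon^t$. Its change in $L_p$ is therefore at least a fixed multiple of $\epsilon^{t+1/p}=\epsilon^\beta$.
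\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Clearly, $L\ge1$. Let $d=1$, and let $H$ be the difference of two interpolants. Comparison with the chord on $I_j$ gives
\[
\|H\|_{L_\infty(I_j)}\le\max\{|H(j-1)|,|H(j)|\}+\|H''\|_{L_1(I_j)} .
\]
The upper bounds now follow from~\eqref{eq:decay}.

For the lower bounds, we use the second inequality in~\eqref{eq:test}, with $\chi$ an integer translate of a fixed nonnegative bump function supported in one cell. For $p=3/2$, we take $\dot f$ and $\bz$ from~\eqref{eq:crit} and a cell $I_m$ with $|\gamma_m|\gtrsim M$. This gives $L\gtrsim M$. In the cases of Theorem~\ref{th:exp}, we take the cell $I_{m_0}$, on which $\dot f$ is fixed and has constant sign. By~\eqref{eq:final} with $n=M$, we can choose $\|\bz\|_\infty\lesssim M^{d+1}\Gamma^{-M}$. The polynomial factor is absorbed by starting from a slightly larger $\Gamma$.
\end{proof}

\section{Conclusions}

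We have classified the stability of $L_p$-regularized least squares with uniform B-spline measurements in one dimension. For degree one, the bounds of~\cite{ANU} improve to global Lipschitz continuity with a constant of optimal order when $3/2<p<(3+\sqrt5)/2$. For $p>(3+\sqrt5)/2$, the H\"older exponent on bounded sets improves by exactly $1/p$. For degree one and $p<3/2$, and for all higher degrees and $p\ne2$, every global Lipschitz bound must grow at least exponentially in the number of measurements. A well-conditioned forward operator and an exponent close to $2$ are therefore not enough for a moderate Lipschitz constant.

These are worst-case statements, and our unstable examples use data with a dynamic range that is exponential in $M$. We have not determined the exact base of the exponential growth, nor the best H\"older exponent for $d\ge2$ and $p\ge p_d$.

\appendices
\section{Mathematical Preliminaries}\label{app}

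We record the classical results that are used in the proofs.

\begin{proposition}[Cardinal B-Splines~\cite{deBoorBook}]\label{prop:bspl}
The function $h$ is positive on $(0,d+1)$ and is given by $h(x)=\frac1{d!}\sum_{i=0}^{d+1}(-1)^i\binom{d+1}{i}(x-i)_+^d$. Its integer shifts sum to one. On each cell, the $d+1$ shifts that do not vanish form a basis of the polynomials of degree at most $d$. The forward difference of order $d+1$ of $F$ at $m-1$ equals $\langle\nu_m,F^{(d+1)}\rangle$. Finally, Marsden's identity states that
\[
(x-x_0)^d=\sum_{m\in\mathbb Z}\,\prod_{l=0}^{d-1}(m+l-x_0)\,\nu_m(x).
\]
\end{proposition}

\begin{proposition}[Remez Inequality~\cite{BE}]
If $P$ is a polynomial of degree at most $d$ and $E\subset[0,1]$ has positive measure, then $\|P\|_{L_\infty(0,1)}\le(4/|E|)^d\sup_E|P|$.
\end{proposition}

\begin{proposition}[Exceptional Sets]\label{prop:sard}
Let $Z\subset\R^M$ be a finite union of $C^1$ images of open subsets of Euclidean spaces of dimension less than $M$. Then, almost every line with a given direction meets $Z$ in a countable set. Moreover, a continuous function from an interval to $\R^2$ whose derivative exists and has norm at most $C$ outside a countable set is $C$-Lipschitz.
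\end{proposition}
\begin{proof}
We compose each parametrization with the projection along the given direction. Sard's theorem applies to $C^1$ maps whose domain has at most the dimension of the target. Thus, almost every value is regular and has a discrete, possibly empty, preimage. The second claim is the mean-value theorem in the form of~\cite[Section~8.5]{Dieudonne}.
\end{proof}

\begin{proposition}[Fredholm Index~\cite{Conway}]\label{prop:fred}
A product of Fredholm operators is Fredholm, and the indices add. The Fredholm property and the index are preserved by finite-rank perturbations and by perturbations of sufficiently small norm. If $\Sigma$ is the backward shift on $\ell_2(\mathbb N)$, then $\Sigma-z$ is invertible for $|z|>1$ and is Fredholm of index one for $|z|<1$.
\end{proposition}

\end{document}
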